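# The Computational Price of Strategic Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategic Conformal Prediction keeps its coverage when individuals alter their covariates, whatever the scale of their costs. To do so, it maximizes the conformity score over all best responses of each calibration point. We determine how far this can be sped up. Suppose features take $q$ values and interact along a fixed forest $G$. One best response then takes $O(q^2)$ time. We show that the worst-case number of best responses is $\Theta(q^{\mathrm{td}(G)})$, where $\mathrm{td}$ is treedepth, and that calibration can be done in about that time. Under the randomized Strong Exponential Time Hypothesis, this exponent is asymptotically optimal among all set predictors, conformal or not. For large treedepth, every valid predictor running in time $q^{(1-\varepsilon)\mathrm{td}(G)}$ gives essentially trivial sets on some population where Strategic Conformal Prediction returns at most one label.

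## 1 Introduction

People who are scored by a model can often change their covariates at a cost, and the modeler rarely knows how much that cost matters to each of them. Csillag et al. (2025) address this with Strategic Conformal Prediction (SCP). They recommend calibrating against the best responses at all cost scales $\lambda\in[0,1]$, and prove that coverage then holds at all scales simultaneously. They observe that this calls for many optimization problems per data point, and their experiments use three values of $\lambda$. We ask how many are really needed, and whether some other method could avoid the work.

Earlier lower bounds concern different obstacles. Finding a good classifier against strategic agents is hard (Hardt et al., 2016; Anagnostides et al., 2026), and so is finding one optimal alteration of a general tree ensemble (Kantchelian et al., 2016). Robust learning faces statistical-query and cryptographic barriers (Bubeck et al., 2019; Degwekar et al., 2019). Mahrous and Di Pietro (2026) give sample-size lower bounds for conformal prediction under performative feedback. In our setting the classifier is given and accurate, each best response is easy, and $1/\alpha$ samples suffice.

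The closest techniques come from parametric optimization. Parametric shortest paths can have $n^{\Theta(\log n)}$ breakpoints (Gusfield, 1980; Carstensen, 1983; Mulmuley and Shah, 2001; Gajjar and Radhakrishnan, 2019). From these constructions we borrow the idea of accumulating the digits of a parameter in an offset. They triple the size of the graph for each digit, whereas an exact exponent for forests requires doubling, on trees of arbitrary shape. Sugishita and Carvalho (2025) encode satisfiability in the digits of one parameter to prove that bilevel linear programs with one leader variable are NP-hard.

Hardness of an optimization step would not answer our question, since a set predictor need not perform that step. We use the principle that validity on one instance forces large sets on an indistinguishable one (e.g., Barber et al., 2021). We obtain computational indistinguishability from a worst-case assumption by random masking, in the spirit of instance hiding (Abadi et al., 1989).

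We contribute the following:

1. The exact exponent of the number of best responses for every interaction forest, with a calibration algorithm of the same exponent.
2. A conditional lower bound with asymptotically the same exponent, which applies to every valid set predictor.
3. Two tractable cases that mark the limits of the lower bound: two labels, and calibration against approximate best responses.

## 2 Framework and Results

Let $G$ be a graph on $d$ features, and let $\mathcal X=\prod_v\mathcal X_v$ with $|\mathcal X_v|\le q$. A *$G$-model* is a function given by tables,
$$f(x)=\sum_v f_v(x_v)+\sum_{vv'\in E(G)}f_{vv'}(x_v,x_{v'}).$$
An example is an average of decision trees, each splitting on one feature or on two adjacent ones.

An *instance* consists of class probabilities $p(y\mid\cdot)$ that are $G$-models, a distinguished label $*$, and a cost $c(x,x')=\sum_v c_v(x_v,x'_v)$. Each $c_v$ is zero on the diagonal and positive elsewhere. As in Csillag et al., the score is $s(x,y)=1-p(y\mid x)$. Individuals want to exclude $*$ from their sets, so their utility is $u=s(\cdot,*)$. Their alterations are
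$$\Delta_\lambda(x)=\arg\max_{x'}\big[u(x')-\lambda^{-1}c(x,x')\big],\qquad \Delta_0(x)=x,$$
with ties broken lexicographically.

Given $n$ calibration points with $\alpha(n+1)\ge1$, SCP evaluates
$$S(x,y)=\max_{\lambda\in[0,1]}s(\Delta_\lambda(x),y)$$
at each of them. It takes the $\lceil(1-\alpha)(n+1)\rceil$-th smallest value $\hat t$ and outputs $C(x)=\{y:s(x,y)\le\hat t\}$. Its guarantee is
$$\mathbb P[\forall\lambda\in[0,1],\ Y\in C(\Delta_\lambda(X))]\ge1-\alpha.\tag{1}$$

The *treedepth* $\mathrm{td}(G)$ is $0$ for the empty graph and $1+\min_v\mathrm{td}(G-v)$ for a connected graph. Otherwise it is the maximum over components. A path on $d$ vertices has treedepth $\lfloor\log_2d\rfloor+1$. Writing $\mathrm{tw}$ for treewidth, put
$$m(G)=\begin{cases}\mathrm{td}(G)&\text{if $G$ is a forest,}\\ \lceil \mathrm{td}(G)/(\mathrm{tw}(G)+1)\rceil&\text{otherwise.}\end{cases}$$
On a forest, dynamic programming finds any single $\Delta_\lambda(x)$ in $O(dq^2)$ operations. All proofs are in Appendix A.

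### 2.1 The number of alterations

Let $R(G,q)$ be the largest possible size of $\{\Delta_\lambda(x):\lambda\in[0,1]\}$.

**Theorem 2.1.** *For every graph $G$, with $m=m(G)$ and $q>m$,*
$$(q/m)^m\le R(G,q)\le d\,q^{\mathrm{td}(G)}.$$
*In particular, $R(G,q)=\Theta(q^{\mathrm{td}(G)})$ for every fixed forest. The lower bound holds with real features and $\ell_1$ cost. Given optimal deletions for the treedepth recursion, $S(x,y)$ can be computed in $\mathrm{poly}(d)\,q^{\mathrm{td}(G)}\log q$ operations.*

Any one of these responses can be the one that matters.

**Corollary 2.1.1.** *With three labels, there are $u$ and $c$ with the following property. For every nonempty $\Lambda\subset[0,1]$ with $|\Lambda|<(q/m)^m$, there are an instance with this $u$ and $c$ and a population on which calibrating only on $\Lambda$ makes the probability in (1) zero.*

### 2.2 A lower bound for every valid procedure

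A *procedure* is any randomized algorithm that reads the instance, draws as many i.i.d. calibration points as it likes, reads a covariate $x'$, and outputs a set $\hat C(x')$. Its running time includes all these steps. We call it *valid* if
$$\mathbb P[Y\in\hat C(\Delta_{\lambda(X)}(X))]\ge1-\alpha\tag{2}$$
for every instance on $G$, every population and every function $\lambda:\mathcal X\to[0,1]$. This requirement is implied by (1).

Call an instance and population *benign* if $p(Y\mid\Delta_\lambda(X))\ge9/10$ for all $\lambda$, almost surely. The model is then confident and correct at every best response. SCP has $\hat t\le1/10$, so **its sets contain at most one label**.

We use the randomized Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi, 2001). By the sparsification lemma (Impagliazzo et al., 2001), it can be stated as follows. For every $\delta>0$ there is $C$ such that no bounded-error algorithm decides satisfiability in time $O(2^{(1-\delta)N})$ for CNF formulas with $N$ variables, at most $CN$ clauses and at most $C$ literals per clause.

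**Theorem 2.2.** *Assume SETH. For every $\varepsilon\in(0,1)$ there is $m_0$ such that the following holds. Fix a graph $G$ with $m(G)\ge m_0$, numbers $\alpha,\eta\in(0,1)$, and $L+1$ labels, where $L\ge2$ is a power of two. Consider a valid procedure whose running time is $q^{(1-\varepsilon)m(G)}$ times a polynomial in the bit length of the table entries. Then for infinitely many $q$ there are a benign instance and population with*
$$\mathbb E\,|\hat C(X)|\ge(1-\alpha-\eta)L.$$
*The cost can be taken to be a squared Mahalanobis distance between one-hot encodings.*

For comparison, ignoring the input and returning all labels with probability $1-\alpha$ is valid and has mean size $(1-\alpha)(L+1)$. On forests, therefore, saving a fixed fraction of SCP's exponent forfeits essentially all information.

In the construction, each individual carries a random mask $w$. If a formula hidden in the cost is satisfied by $w^*$, then one particular $\lambda$ turns the individual into a typical member of the population with mask $w\oplus w^*$. The apparent label can change arbitrarily, so validity forces large sets at typical points. If the formula is unsatisfiable, nobody's apparent label changes. Small sets thus reveal unsatisfiability.

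The weaker randomized Exponential Time Hypothesis (ETH) says that, for some $C$ and $\delta>0$, 3-CNF formulas with at most $CN$ clauses cannot be decided in time $O(2^{\delta N})$. It already rules out polynomial time.

**Corollary 2.2.1.** *Assume ETH. The conclusion of Theorem 2.2 holds for every procedure that is valid on all paths and runs in time $\mathcal N^{o(\log\mathcal N)}$, where $\mathcal N$ is the length of the instance. On paths, SCP takes time $\mathcal N^{O(\log\mathcal N)}$ per calibration point.*

### 2.3 Tractable cases under modeling assumptions

Theorem 2.2 applies to three labels, and this is the minimum.

**Proposition 2.1.** *With two labels, the maximum defining $S(x,y)$ is attained at $\lambda=0$ or $\lambda=1$.*

The lower bound also compares with exact optimizers. Let $S^\eta(x,y)$ be the largest $s(x',y)$ over points $x'$ that come within $\eta$ of maximizing $u-\lambda^{-1}c(x,\cdot)$ for some $\lambda\in(0,1]$. This more conservative benchmark can be matched efficiently.

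**Proposition 2.2.** *Let $G$ be a forest, let the tables of $s$ have entries in $[-1,1]$, and let $\eta\in(0,1)$. A deterministic function $\tilde S$ with $S\le\tilde S\le S^\eta+\eta$ can be computed in time $\mathrm{poly}(\mathcal N,1/\eta)$. Calibrating on $\tilde S$ satisfies (1).*

## 3 Conclusion

On interaction forests, an individual's problem takes quadratic time, while the exponent for informative coverage at every cost scale is the treedepth. Under SETH, no valid method improves on SCP by a fixed fraction of that exponent once the treedepth is large. These are worst-case results for constructed models, and Proposition 2.2 gives a way around them when slack in optimality is acceptable. For graphs with cycles, our exponents can differ by a factor $\mathrm{tw}(G)+1$. We leave that gap open.

## A Proofs

Throughout, $\theta=1/\lambda$, so a response minimizes $-u+\theta c(x,\cdot)$.

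### A.1 Cube trees

The *$0$-cube tree* is the single vertex $\emptyset$. A *$j$-cube tree* has the subsets of $\{1,\dots,j\}$ as vertices. It consists of a $(j-1)$-cube tree $H_0$, another one $H_1$ with $j$ added to each vertex, and one joining edge $\{U,U\cup\{j\}\}$. Every edge has the form $\{U,U\cup\{i\}\}$, and we call $i$ its *direction*.

By induction, taking the symmetric difference of every vertex with a fixed set preserves cube trees. So two disjoint $(j-1)$-cube trees joined by any edge form a $j$-cube tree after relabeling.

For forests, the next lemma is essentially due to Dvořák et al. (2012). See Czerwiński et al. (2021) for related bounds involving treewidth.

**Lemma A.1.** *$G$ contains an $(m(G)-1)$-cube tree as a subgraph.*

*Proof.* We first claim that if $v\notin H$ is adjacent to a $j$-cube tree $H$, then $V(H)\cup\{v\}$ contains a $j$-cube tree through $v$. This is clear for $j=0$. Otherwise, say $v$ is adjacent to $H_0$, and let $v_0\in H_0$ be the endpoint of the joining edge. Induction gives $H_0'$ through $v$, omitting one vertex of $H_0$. If that vertex is not $v_0$, keep the joining edge. If it is $v_0$, apply induction to $v_0$ and $H_1$ to get $H_1'$ through $v_0$. Since $V(H_0)\cup\{v\}$ is connected, $v_0$ has a neighbor in $H_0'$. This proves the claim.

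Given two disjoint $j$-cube trees in a connected graph, use the claim to move one along a shortest path until it is adjacent to the other. This produces a $(j+1)$-cube tree. Hence the cube trees of largest order in a connected graph intersect pairwise.

By the Helly property of subtrees, they share a vertex if the graph is a tree. In general they all meet one bag of an optimal tree decomposition. Deleting that vertex or bag lowers the largest order. If $j$ is the largest order in $G$, induction gives $\mathrm{td}(G)\le j+1$ for forests and $\mathrm{td}(G)\le(\mathrm{tw}(G)+1)(j+1)$ in general. ∎

### A.2 Reading the digits of the cost scale

Fix integers $b\ge2$ and $k\ge0$. Put $B=4b$, $Q=(k+1)(b-1)$ and $W=\{0,\dots,Q\}$. For an integer vector $r$, let $J_j(r)=\sum_{i\le j}r_iB^{-i}$.

Say $r\in\mathbb Z^j$ is *$\delta$-close* to $z\in\mathbb R$ if $|z-J_i(r)|<\delta B^{-i}$ for $1\le i\le j$. Considering the first coordinate where two vectors differ shows:

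> (U) At most one vector in $(2\mathbb Z)^j$ is $1$-close to $z$.

Let $\xi$ assign an element of $W$ to each vertex of a cube tree. The *difference* on the edge $\{U,U\cup\{i\}\}$ is $\xi_{U\cup\{i\}}-\xi_U$. We call $\xi$:

- *$r$-rigid* if every edge of direction $i$ has difference $r_i$, for all $i$;
- *regular* if all its values lie in $[1,Q-1]$ and all its differences are even.

An *energy* is a function $E(\xi;z)=A(\xi)+z\sum_U\beta_U\xi_U$, where $A$ is a model on the tree and all $\beta_U\ne0$.

**Lemma A.2.** *For every $j$-cube tree with $j\le k$, and all integers $a\ne0$ and $M\ge1$, there are an energy $E$ and a function $\gamma(r,z)$ such that, for all real $z$:*

*(i) If $\xi$ is $r$-rigid, then $E(\xi;z)=\gamma(r,z)-a\,\xi_\emptyset\,(z-J_j(r))$.*

*(ii) If $r\in\{0,\dots,b-1\}^j$ is $\frac14$-close to $z$ and $\xi$ is not $r$-rigid, then $E(\xi;z)\ge\gamma(r,z)+MB^{-j}$.*

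*(iii) If $\xi$ is regular and $E(\xi;z)<\min E(\cdot;z)+MB^{-j}$, then $\xi$ is $r$-rigid for some $r$ that is $1$-close to $z$.*

*Proof.* For $j=0$, take $E=-az\xi_\emptyset$ and $\gamma=0$.

For $j\ge1$, set $K=4(M+3|a|Q^2)$ and $M'=5KQ^2$. By induction, take $E_0,\gamma_0$ on $H_0$ with parameters $(a-K,M')$, and $E_1,\gamma_1$ on $H_1$ with parameters $(K,M')$. Let $\rho$ be the difference on the joining edge $\{U,U\cup\{j\}\}$, and define
$$E=E_0+E_1+B^{-j}\big(K\rho^2/2+a\,\xi_U\rho\big).$$

*(i)* Suppose both halves are $r'$-rigid, which means that $\xi$ is $(r',\rho)$-rigid. Put $\zeta=B^j(z-J_{j-1}(r'))$ and $r_U=\sum_{i\in U}r'_i$. Then $\xi_{\{j\}}=\xi_\emptyset+\rho$ and $\xi_U=\xi_\emptyset+r_U$. Applying (i) to the halves gives
$$E=\gamma_0+\gamma_1+B^{-j}\big[K(\rho^2/2-\rho\zeta)+a\,r_U\rho\big]-a\,\xi_\emptyset B^{-j}(\zeta-\rho).\tag{3}$$
Define $\gamma((r',\rho),z)$ as the sum of the first three terms. Since $B^{-j}(\zeta-\rho)=z-J_j(r',\rho)$, (i) follows.

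*(ii)* Write $r=(r',r_j)$, so that $|\zeta-r_j|<1/4$. If both halves are $r'$-rigid, then $e=\rho-r_j$ is an integer with $1\le|e|\le2Q$. By (3),
$$B^j\big(E-\gamma(r,z)\big)=K\big[e^2/2-e(\zeta-r_j)\big]+a\xi_Ue-a\xi_\emptyset(\zeta-r_j)\ge K/4-3|a|Q^2=M.$$

Otherwise, some half exceeds its $\gamma_i(r',z)$ by at least $M'B^{1-j}$. The other falls short of its own by at most $2KQB^{1-j}$, by (i) or (ii), because $|z-J_{j-1}(r')|<B^{1-j}$. The joining term is at least $-|a|Q^2B^{-j}$. Finally, $r_j^2/2-r_j\zeta\le0$, so $\gamma-\gamma_0-\gamma_1\le|a|Q^2B^{-j}$. Altogether,
$$B^j(E-\gamma)\ge M'-2KQ-2|a|Q^2\ge M.$$

*(iii)* The joining term varies by at most $3KQ^2B^{-j}$. If a half were $M'B^{1-j}$ or more above its minimum, replacing it by a minimizer would lower $E$ by at least $MB^{-j}$, contrary to assumption. So (iii) applies to both halves. By (U), they are rigid for the same vector $r'$, and (3) holds.

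Suppose $|\zeta-\rho|\ge1$. Shift all values on $H_1$ by one, so that $\rho$ moves toward $\zeta$. Regularity keeps them in $W$. By (3), $B^jE$ falls by at least $K/2-|a|Q\ge M$, again a contradiction. Hence $|\zeta-\rho|<1$, and $(r',\rho)$ is $1$-close to $z$. ∎

**Lemma A.3.** *Every $k$-cube tree has an energy $F$, with rational coefficients of $O((k+1)\log(2Q))$ bits, such that:*

*(a) For $r\in\{0,\dots,b-1\}^{k+1}$ and $z=J_{k+1}(r)\in[0,\frac14)$, the unique minimizer of $F(\cdot;z)$ is $\xi(r)_U=r_{k+1}+\sum_{i\in U}r_i$.*

*(b) For every real $z$, a regular $\xi$ with $F(\xi;z)<\min F(\cdot;z)+1$ is rigid for a vector that is $1$-close to $z$.*

*Proof.* Apply Lemma A.2 with $a=1$ and $M=Q^2+1$, and set $F=B^kE+\xi_\emptyset^2/(2B)$. Each level of the recursion multiplies $\max(|a|,M)$ by at most $80Q^4$, which gives the bit bound.

For (a), the vector $r^-=(r_1,\dots,r_k)$ is $\frac14$-close to $z$, since $(b-1)/(B-1)<1/4$. On $r^-$-rigid points,
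$$F=B^k\gamma(r^-,z)+\big(\xi_\emptyset^2/2-r_{k+1}\xi_\emptyset\big)/B.$$
This is minimized only at $\xi_\emptyset=r_{k+1}$, which is feasible and gives a value at most $B^k\gamma(r^-,z)$. By (ii), all other points have larger values.

For (b), the added term lies in $[0,Q^2]$, so (iii) applies. ∎

### A.3 The number of alterations

**Proof of Theorem 2.1.** *Lower bound.* Take $k=m-1$ and $b=\lceil q/m\rceil$, so that $|W|\le q$. Use the cube tree of Lemma A.1, and give every other feature a single value.

Choose $\tau>0$ with $\tau|F(\cdot;-1)|\le1/20$. Represent $\xi_U\in W$ by the real number $\tau\beta_U\xi_U$, and set $p(*\mid\xi)=1/20+\tau F(\xi;-1)$. The other labels share the remaining probability equally.

Let $x$ take the smallest value in every coordinate. The $\ell_1$ cost of moving from $x$ to $\xi$ is $\tau\sum_U\beta_U\xi_U$ plus a constant. The response therefore minimizes $F(\xi;\theta-1)$. By Lemma A.3(a), all $b^m$ distinct points $\xi(r)$ are responses.

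*Upper bound.* This is Gusfield's divide-and-conquer argument; see also Hrubeš and Yehudayoff (2021). Each candidate response defines an affine function of $\theta$. With a fixed tie-breaking order, each candidate wins on an interval, possibly empty or a single point. The response $\Delta_0(x)=x$ also wins for large $\theta$.

We bound the number of winners by induction, for arbitrary objectives whose tables are affine in $\theta$. One feature gives at most $q$.

- If the graph is disconnected, its components are optimized separately. The common refinement of their interval partitions has at most the sum of their numbers of intervals.
- If it is connected, choose $v$ with $\mathrm{td}(G-v)=\mathrm{td}(G)-1$. Every winner also wins in one of the $q$ problems on $G-v$ obtained by fixing $x'_v$.

Both cases preserve the bound $d\,q^{\mathrm{td}(G)}$. The same recursion lists the winners if we merge lower envelopes in pairs, at an extra factor $\mathrm{poly}(d)\log q$. Evaluating $s(\cdot,y)$ on the list gives $S(x,y)$. ∎

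**Proof of Corollary 2.1.1.** Use $u$, $c$ and $x$ from the lower bound. Some response $x^\dagger$ is not produced by any $\lambda\in\Lambda$. Set $p(1\mid x')=\frac1{2d}\#\{v:x'_v\ne x^\dagger_v\}$, and give the third label the remaining probability. Let the population be the point mass at $(x,1)$. The calibrated threshold is below $1$, while $s(x^\dagger,1)=1$. ∎

### A.4 The lower bound for every valid procedure

**Lemma A.4.** *Let $k,\nu,\kappa,T\ge1$, and let $H$ be a $(k+h)$-cube tree. Let $\varphi$ be a CNF formula on $k\nu$ variables, the first $\kappa$ of which occur in no clause. Suppose its clauses are split into $2^h$ groups, each involving at most $g$ variables. For $w\in\{0,1\}^{k\nu}$, let $y(w)$ be its first $\kappa$ bits.*

*There is an instance on $H$ with labels $\{*\}\cup\{0,1\}^\kappa$, with $q=O(Tk2^{\nu+g+\kappa})$ and with squared Mahalanobis cost. It has distinct points $x(w,t)$, $0\le t\le T$, such that for all $w$ and all $t<T$:*

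*(a) If $\varphi$ is unsatisfiable, then $p\big(y(w)\mid\Delta_\lambda(x(w,t))\big)\ge9/10$ for every $\lambda$.*

*(b) If $w^*$ satisfies $\varphi$, then $\Delta_\lambda(x(w,t))=x(w\oplus w^*,t+1)$ for some $\lambda$.*

*Each $x(w,t)$ can be computed in time polynomial in $|H|$, $|\varphi|$, $2^\kappa$ and $\log q$. The instance can be computed in $q^2$ times such a polynomial.*

*Proof.* **States.** Deleting the edges of direction greater than $k$ splits $H$ into $2^h$ copies of $k$-cube trees, possibly of different shapes. Assign group $\ell$ to copy $\ell$, and let $F^\ell$ be that copy's energy from Lemma A.3, with $b=2^{\nu+1}$. Let $I_\ell$ consist of the variables of group $\ell$ and the first $\kappa$ variables.

A value of a feature in copy $\ell$ has four parts:

- a *phase* $t\in\{0,\dots,T\}$;
- a *position* $\xi\in W$;
- a *view* $\pi\in\{0,1\}^{I_\ell}$;
- a *flag* $f\in\{0,1\}$.

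Fix a vertex $o$. Let $\mathrm{lab}(x)$ be the values that the view at $o$ gives to the first $\kappa$ variables.

Split $w$ into $k$ blocks of $\nu$ bits. Let $r_i(w)$ be twice the integer represented by block $i$, and let $r_{k+1}(w)=1$. The point $x(w,t)$ has all phases equal to $t$ and all flags equal to $1$. In copy $\ell$ it has positions $\xi(r(w))$ and views $w|_{I_\ell}$. These positions are regular.

**Checks.** An edge of $H$ is *violated* if its two flags differ. An edge of direction $i\le k$ with both flags equal to $1$ is also violated unless all of the following hold:

- its two views are equal;
- its two positions lie in $[1,Q-1]$;
- its difference is twice a $\nu$-bit integer whose bits agree with the view on the variables of block $i$ that lie in $I_\ell$.

A move of one feature in copy $\ell$ from $e=(t,\xi,\pi,f)$ to $e'=(t+1,\xi',\pi',f')$ is *legal* in two cases: $f'=0$ and $\pi'=\pi$; or $f'=1$ and $\pi\oplus\pi'$ satisfies group $\ell$.

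**Model and cost.** For $e,e'$ in consecutive phases as above, set
$$\chi_v(e,e')=\chi_v(e',e)=\beta_v\xi'+\mathbf 1[\text{the move is illegal}],$$
where $\beta_v$ is the coefficient from $F^\ell$. Set $\chi_v=0$ on all other pairs. Define the $H$-model
$$D_0(x)=\sum_\ell F^\ell(\xi^\ell;-1)+\#\{\text{violated edges}\}-f_o/2.$$
Let $\Gamma$ be $100q$ times the sum of the sup norms of all tables of $D_0$ and all $\chi_v$. Put
$$D(x)=\Gamma\Big(\#\{\text{edges with unequal phases}\}-\tfrac{11}4\sum_vt_v\Big)+D_0(x).$$
For values $e\ne e'$ with phases $t,t'$, put
$$\tilde c_v(e,e')=\Gamma\big(1+(t-t')^2\big)+\chi_v(e,e').$$
This is the squared distance between one-hot encodings under the matrix $\Gamma(I/2+\mathbf t\mathbf t^\top)-\chi_v/2$, where $\mathbf t$ lists the phases. The matrix is positive definite because $\|\chi_v\|_{\mathrm{op}}\le\Gamma/100$.

Choose $\tau>0$ with $\tau|D|\le1/20$. Define $c_v=\tau\tilde c_v$ and
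$$p(*\mid x)=\tfrac1{20}+\tau D(x),\qquad p(y\mid x)=\tfrac9{10}\mathbf 1[\mathrm{lab}(x)=y]+2^{-\kappa}\big(\tfrac1{10}-p(*\mid x)\big).$$
These are probabilities and $H$-models. A response minimizes $D+\theta\sum_v\tilde c_v$.

**Step 1: all features stay, or all advance one phase.** Start from $x(w,t)$ with $t<T$. The terms of the objective without the factor $\Gamma$ total at most $\theta\Gamma/100$ in absolute value. Relative to staying, a changed feature whose phase increases by $j\in\mathbb Z$ contributes $\Gamma\psi(j)$, where
$$\psi(j)=\theta(1+j^2)-11j/4.$$

If $\theta\ge2$, then $\psi(j)\ge5\theta/8$ for all $j$, so the individual stays.

Let $1\le\theta\le2$. Then $\psi(j)\ge1$ for $j\le0$, and $\psi(j)\ge\psi(1)+1/4$ for $j\ge2$. A mixture of unchanged and advanced features pays $\Gamma$ on some edge. So, in the terms with factor $\Gamma$, every other pattern is worse by at least $\Gamma/4$ than the better of "all stay" and "all advance". The remaining terms can offset at most $\Gamma/25$.

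If $\theta\le5/4$, then $\psi(1)\le-1/4$, so all features advance.

**Step 2: the objective when all advance.** Up to a constant, it equals
$$\sum_\ell F^\ell(\xi^\ell;\theta-1)+\theta\,\#\{\text{illegal moves}\}+\#\{\text{violated edges}\}-f_o/2.\tag{4}$$
Let $F_{\min}=\sum_\ell\min F^\ell(\cdot;\theta-1)$. Choosing minimizing positions, unchanged views and zero flags gives the value $F_{\min}$. An optimum therefore has no illegal move and no violated edge, and each copy is within $1/2$ of its minimum energy. Since $H$ is connected, all flags are equal.

**Step 3: proof of (a).** Suppose the individual advances with all flags equal to $1$. The positions in each copy are then regular. By Lemma A.3(b) and (U), all copies are rigid for one common vector. By the edge checks, this vector encodes an assignment $w'$, and every view in copy $\ell$ equals $w'|_{I_\ell}$. Legality says that $w\oplus w'$ satisfies every group, which is impossible.

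So the individual either stays or advances with unchanged views. In both cases $\mathrm{lab}$ remains $y(w)$.

**Step 4: proof of (b).** Let $w'=w\oplus w^*$ and $\theta=1+J_{k+1}(r(w'))<5/4$. All features advance. The point $x(w',t+1)$ gives (4) its least conceivable value, $F_{\min}-1/2$.

Any other point with this value has positions $\xi(r(w'))$ in every copy, by Lemma A.3(a). It also has $f_o=1$ and no violated edge. This forces all flags to be $1$ and all views to be restrictions of $w'$. Hence the optimum is unique. ∎

**Proof of Theorem 2.2.** Take $C$ from SETH with $\delta=\varepsilon/4$. For $m=m(G)$, set
$$h=\lceil\log_2(8C^2m/\varepsilon)\rceil,\qquad k=m-1-h.$$
Choose $m_0\ge5$ so that $m\ge m_0$ implies $k\ge m/(1+\varepsilon/8)$. Let $L=2^\kappa$ and $T=\lceil2/\eta\rceil$.

Given a formula as in SETH, pad it with unused variables to $k\nu$ variables, where $\nu=\lceil(N+\kappa)/k\rceil$, placing $\kappa$ unused ones first. Split its clauses evenly into $2^h$ groups, so that $g\le C^2N/2^h+C$. Apply Lemma A.4 on the cube tree from Lemma A.1, giving all other features a single value. Then
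$$\log_2q\le\frac Nk+\frac{\varepsilon N}{8m}+O(1)\le\Big(1+\frac\varepsilon4\Big)\frac Nm+O(1).\tag{5}$$

Let the population be $(X,Y)=(x(w,t),y(w))$, where $w$ is uniform and $t$ is independently uniform on $\{0,\dots,T-1\}$. It can be sampled in time $\mathrm{poly}(N)$.

Suppose the formula is satisfiable. For each $j\in\{0,1\}^\kappa$ there is a satisfying assignment $w_j$ with $y(w_j)=j$. By Lemma A.4(b) and (2),
$$\mathbb P\big[y(w)\in\hat C(x(w\oplus w_j,t+1))\big]\ge1-\alpha.$$
The string $w\oplus w_j$ is uniform and independent of $t$, of the calibration data and of the procedure's randomness. The laws of $t$ and $t+1$ are at total variation distance $1/T$. Therefore
$$\mathbb P\big[Y\oplus j\in\hat C(X)\big]\ge1-\alpha-1/T.$$
Summing over $j$ gives $\mathbb E|\hat C(X)|\ge(1-\alpha-\eta/2)L$.

If the formula is unsatisfiable, the instance and population are benign by Lemma A.4(a). Were the theorem false, we would then have $\mathbb E|\hat C(X)|<(1-\alpha-\eta)L$ for all large $N$.

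By Hoeffding's inequality, $O(\eta^{-2})$ independent runs of the procedure would distinguish the two cases with bounded error. By (5), the total time would be
$$\big(q^2+q^{(1-\varepsilon)m}\big)\,\mathrm{poly}(N)\le\big(2^{N/2}+2^{(1-3\varepsilon/4)N}\big)\,\mathrm{poly}(N)=O\big(2^{(1-\varepsilon/4)N}\big).$$
This contradicts SETH. ∎

**Proof of Corollary 2.2.1.** Given a 3-CNF formula with at most $CN$ clauses, take $k=\nu=\lceil\sqrt{N+\kappa}\,\rceil$ and $h=\lceil\log_2(CN)\rceil$, so that $g\le3$. A path on $2^{k+h}$ vertices is a cube tree. Lemma A.4 gives an instance of length $\mathcal N=2^{O(\sqrt N)}$. If the conclusion failed, the preceding test would decide the formula in time $2^{o(N)}$, contradicting ETH. The upper bound follows from Theorem 2.1. ∎

### A.5 The tractable cases

**Proof of Proposition 2.1.** The point $\Delta_\lambda(x)$ maximizes $\lambda u-c(x,\cdot)$, also when $\lambda=0$. Adding the optimality inequalities for $\lambda<\lambda'$ gives $u(\Delta_\lambda(x))\le u(\Delta_{\lambda'}(x))$. The two scores are $u$ and $1-u$, so both are monotone in $\lambda$. ∎

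**Proof of Proposition 2.2.** We use the standard rounding method of multiobjective optimization (Papadimitriou and Yannakakis, 2000). Since $u\in[0,1]$, the response is $x$ whenever $\lambda$ is below the least positive cost. Take the grid $\lambda_j=(1-\eta)^j$, down to its first value below that cost.

For $\lambda\in[(1-\eta)\lambda_j,\lambda_j]$, the point $\Delta_\lambda(x)$ maximizes $\lambda_ju-c$ to within $\lambda_j-\lambda$. It therefore maximizes $u-c/\lambda_j$ to within $\eta$.

Round each table of $s(\cdot,y)$ up to a multiple of $\eta/(2d)$. There are fewer than $2d$ tables, so the rounded score exceeds $s$ by at most $\eta$ and takes $O(d^2/\eta)$ values. For each $j$, dynamic programming on the forest finds the best objective attainable with each rounded score.

Let $\tilde S$ be the largest rounded score whose best objective is within $\eta$ of the optimum for some $j$. Then $S\le\tilde S\le S^\eta+\eta$. The values of $\tilde S$ at the calibration and test points are exchangeable. So the test value is at most the conformal threshold with probability at least $1-\alpha$, and $S\le\tilde S$ gives (1). ∎
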